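# On the Exact Breakdown Point of signSGD with Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

SignSGD with majority vote is known to resist omniscient adversaries when the honest workers share one objective. Mengoli, Moll, Strozzi and El-Mhamdi prove this for a Byzantine fraction $\alpha<1-\frac1{2p}$, where $p$ is the accuracy of an honest sign. They leave open what the method loses in high dimension and with heterogeneous data. We answer this exactly for honest losses that are smooth and strongly convex, have condition number $\kappa$, and share a minimizer. The role of $p$ is then played by $4\kappa/(\kappa+1)^2$. With an odd number $Q$ of workers, at least one of them Byzantine, majority vote converges in every dimension if and only if $(1-\alpha)(4p-2)\ge 1-1/Q$. Otherwise the adversaries can send every honest loss to infinity, even with exact gradients and arbitrarily small steps. In particular, **one adversary is tolerated if and only if $\kappa\le3$, however many workers are honest**. Averaging the signs converges if and only if $\alpha\le1-\frac1{2p}$, and no odd monotone function of the vote count does better. The dimension needed for failure is polynomial in the inverse distance to the threshold.

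## 1 Introduction

A distributed learning system has to limit its communication and survive faulty participants. SignSGD with majority vote [BWAA18] addresses both needs: each worker sends one bit per coordinate, and the server returns the more frequent bit.

Its fault tolerance was first proved against blind adversaries [BZAA19]. Akoun and Meyer [AM22] and Mengoli et al. [MMSE25] treated omniscient, colluding adversaries under the condition $\alpha<1-\frac1{2p}$. Paz, Danjou and El Mhamdi [PDE26] recently obtained convergence for every $\alpha<\frac12$ with growing batches. They also showed that majority vote has the best robustness coefficient among deterministic binary rules. All these convergence results assume that the honest workers estimate the same gradient. The last paragraph of [MMSE25] points to heterogeneity and high dimension, and asks which loss of robustness is specific to signSGD.

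We determine how far the guarantee extends under a mild form of heterogeneity, in which the honest workers agree on the optimum and differ only in curvature. Such workers never disagree on a sign in dimension one, so any failure comes from the interaction between coordinates.

Our main contribution is a lower bound. We construct fixed strongly convex losses on which the adversaries drive the iterates to infinity, although they are regularly outvoted on the coordinates that carry most of the error. The construction works right down to the threshold at which a second argument, based on the $\ell_3$ norm, proves convergence. Together they give the exact breakdown point.

Section 2 sets up the model and Section 3 proves the results. Section 4 compares them with earlier work and with the uncompressed median. Section 5 evaluates the thresholds and Section 6 discusses limitations. Two lemmas are proved in the appendices.

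## 2 Model

There are $Q$ workers, with $Q$ odd. Of these, $B=\alpha Q$ are adversaries, where $1\le B<Q/2$. The other $M=Q-B$ are honest, and honest worker $m$ holds a loss $f_m:\mathbb R^d\to\mathbb R$.

> **Algorithm 1** (signSGD with tally rule $\phi$). In round $t$:
> 1. Each honest worker sends the signs of its gradient at $x_t$. A zero entry may be reported as either sign.
> 2. Each adversary sends a vector in $\{\pm1\}^d$.
> 3. The server adds the $Q$ messages to get the tally $O_t$, and broadcasts $s_t=\phi(O_t)$, computed entrywise.
> 4. Everyone sets $x_{t+1}=x_t-\eta_ts_t$, where $\eta_t>0$.

A *tally rule* is an odd nondecreasing function $\phi$ with values in $[-1,1]$. *Majority vote* is $\phi(O)=\operatorname{sign}(O)$. *Averaging*, used for instance in [L+24], is $\phi(O)=O/Q$.

**Definition 2.1** (Omniscient Adversaries). The adversaries know the losses, the history and the current honest messages. They choose their own messages jointly.

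**Table 1: Key notation.**

| Notation | Description |
|---|---|
| $k=\frac{Q+1}2-B$ | Honest votes the adversaries need for a majority. Note that $M=2k+B-1\ge2k$. |
| $\kappa$, $\delta=\frac{\kappa-1}{\kappa+1}$ | Condition number and relative spread of the curvature. |
| $p=1-\delta^2=\frac{4\kappa}{(\kappa+1)^2}$ | Guaranteed sign accuracy (Lemma 3.5). |
| $(\theta,\Lambda)$ | $(\frac k2,\frac k2)$ for majority vote, and $(k-\frac12,\frac Q2)$ for averaging. |

An unmarked norm is Euclidean, and $\operatorname{sign}(0)=1$ in the analysis.

## 3 Analysis

### 3.1 Assumptions and Main Result

**Assumption 3.1** (Admissible Losses). Each $f_m$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $L/\mu=\kappa$. All $f_m$ have the same minimizer.

After translating and rescaling, the minimizer is $0$, $\mu=1-\delta$ and $L=1+\delta$. Then $f_m-\frac12\|\cdot\|^2$ has a $\delta$-Lipschitz gradient, so
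$$\|\nabla f_m(x)-x\|\le\delta\|x\|.\tag{1}$$

**Assumption 3.2** (Gradients). Gradients are exact unless noise is mentioned. A noisy gradient $\tilde g_m$ on a batch of size $n$ is conditionally unbiased, with $\mathbb E\|\tilde g_m-\nabla f_m(x)\|^2\le\sigma^2/n$.

**Definition 3.3** (Tolerance and Breakdown). Fix $Q$, $B$ and $\kappa$.

- A rule is *tolerant in dimension $d$* if $x_t\to0$ for all admissible losses on $\mathbb R^d$, all starting points, all attacks, and all steps with $\eta_t\to0$ and $\sum\eta_t=\infty$. It is *tolerant* if this holds for every $d$.
- A rule *breaks down* if there are admissible losses and $c>0$ with the following property. For every $\bar\eta>0$ there is a nonempty open set of starting points from which, for all steps $\eta_t\le\bar\eta$, some attack achieves $\|x_t\|\ge c\,(1+\sum_{t'<t}\eta_{t'})$ for all $t$.

**Theorem 3.4** (Exact Breakdown Points).

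*(a) Majority vote is tolerant if $(1-\alpha)(4p-2)\ge1-1/Q$, and breaks down otherwise.*

*(b) Averaging is tolerant if $\alpha\le1-\frac1{2p}$. Otherwise no tally rule is tolerant, and every tally rule with $\phi(1)>0$ breaks down.*

*(c) For majority vote or averaging, suppose $\varepsilon=\delta^2-\theta/M>0$. The least dimension in which the rule is not tolerant lies between $1/(16Q^4\varepsilon)$ and $(2/\varepsilon)^C$, where $C$ depends only on $Q$.*

Since $2k=2M-Q+1$, the conditions in (a) and (b) both read
$$M\delta^2\le\theta.\tag{2}$$
For $B=1$ we have $M=2k$. The condition in (a) then becomes $\delta\le\frac12$, that is, $\kappa\le3$.

### 3.2 Bounding the Damage of an Arbitrary Attack

Call a vote on coordinate $i$ *wrong* if it differs from $\operatorname{sign}(x_i)$. Let $n_i$ be the number of wrong honest votes.

**Lemma 3.5** (Weighted Accuracy). *For each honest worker, the expected sum of $x_i^2$ over its wrong coordinates is at most $(1-p)\|x\|^2+\sigma^2/n$. Under majority vote or averaging, every attack satisfies*
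$$\Lambda\, s_i\operatorname{sign}(x_i)\ge\theta-n_i.\tag{3}$$

*Proof.* A wrong vote has $x_i\tilde g_{m,i}\le0$, and hence $x_i^2\le(\tilde g_{m,i}-x_i)^2$. Summing and using (1) gives the first claim. A majority can be wrong only if $n_i\ge k$, which gives (3) for majority vote. For averaging, $Qs_i\operatorname{sign}(x_i)\ge M-B-2n_i$ and $M-B=2k-1$. ∎

With exact gradients, each honest worker is therefore right with probability at least $p$ at an index drawn proportionally to $x_i^2$. These are the weights produced by differentiating $\sum_i|x_i|^3$, which explains our choice of potential.

### 3.3 Convergence up to the Threshold

**Theorem 3.6** (Convergence Rate). *For majority vote or averaging, suppose $\Gamma=(\theta-M\delta^2)/\Lambda>0$. With noisy gradients and a constant step $\eta$, every attack satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|x_t\|^2\le\frac{2\|x_0\|_3^3}{3\Gamma\eta T}+\frac{5d\eta^2}{3\Gamma^2}+\frac{2M\sigma^2}{\Lambda\Gamma n}.$$

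*Proof.* Lemma 3.5 gives $\mathbb E\sum_ix_i|x_i|s_i\ge\Gamma\|x\|^2-M\sigma^2/(\Lambda n)$. By Taylor's formula and $|s_i|\le1$,
$$|x_i-\eta s_i|^3\le|x_i|^3-3\eta x_i|x_i|s_i+3\eta^2|x_i|+\eta^3 .$$
Also $3\eta^2|x_i|\le\frac32\Gamma\eta x_i^2+\frac{3\eta^3}{2\Gamma}$ and $\Gamma\le1$. The expected change of $\|x\|_3^3$ in one round is thus at most
$$-\tfrac32\Gamma\eta\|x\|^2+\frac{5d\eta^3}{2\Gamma}+\frac{3\eta M\sigma^2}{\Lambda n}.$$
Sum over $t$. ∎

**One-Bit Broadcast.** Suppose the server forwards the message of one worker, drawn uniformly after all votes arrive. The conditional mean of $s_t$ is $O_t/Q$, so the bound for averaging still holds.

**Changing Losses.** The proof uses only (1). The admissible losses may therefore change from round to round.

The next result covers the threshold itself, and slightly more in each fixed dimension.

**Theorem 3.7** (Tolerance in Dimension $d$). *Majority vote and averaging are tolerant in dimension $d$ whenever $M\delta^2\le\theta+\epsilon_d$, where $\epsilon_d=1/(16Q^3d)$.*

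*Proof.* Put $\lambda=1/(2Q^2d)$ and
$$H(x)=\frac\theta2\|x\|^2+\sum_m\Big(f_m(x)-f_m(0)-\frac12\|x\|^2\Big),\qquad V=\frac\Lambda2\|x\|_3^2+\lambda H .$$
We have $\lambda|H|\le\lambda Q\|x\|^2\le\frac16\|x\|_3^2$ and $\Lambda/2\ge\frac14$. So $V$ is comparable to $\|x\|_3^2$. Its gradient is Lipschitz, because the Hessian of $\|x\|_3^2$ is continuous and homogeneous of degree zero away from $0$.

Fix $x\ne0$ and any outcome $s$. Define
$$a_i=s_i\operatorname{sign}(x_i),\qquad y_i=n_i-\theta+\Lambda a_i .$$
Then $0\le y_i\le Q$, the lower bound being (3). Let $r_{m,i}=\partial_if_m(x)$ if worker $m$ is wrong on $i$, and $r_{m,i}=\partial_if_m(x)-x_i$ otherwise. A wrong vote has $(\partial_if_m-x_i)^2\ge x_i^2+r_{m,i}^2$. Hence (1) gives $\sum_in_ix_i^2+\sum_{m,i}r_{m,i}^2\le M\delta^2\|x\|^2$. With $D=\sum_iy_ix_i^2+\sum_{m,i}r_{m,i}^2$, this implies
$$\Lambda\sum_ia_ix_i^2\ge D-\epsilon_d\|x\|^2 .$$

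Next, $\partial_iH=\Lambda a_ix_i-y_ix_i+\sum_mr_{m,i}$. Tallies are odd, so $\Lambda a_i^2\ge1/(2Q)$ for both rules. By Cauchy–Schwarz,
$$\langle\nabla H,s\rangle\ge\frac{\|x\|_1}{2Q}-\sqrt{2QdD}.$$
We now use $\lambda\sqrt{2QdD}\le D/\|x\|_3+\frac12\lambda^2Qd\|x\|_3$, together with $\|x\|^2\le\|x\|_1\|x\|_3$ and $\|x\|_3\le\|x\|_1$. This gives
$$\langle\nabla V,s\rangle=\frac{\Lambda\sum_ia_ix_i^2}{\|x\|_3}+\lambda\langle\nabla H,s\rangle\ge\Big(\frac\lambda{2Q}-\frac{\lambda^2Qd}2-\epsilon_d\Big)\|x\|_1=\epsilon_d\|x\|_1 .$$

Therefore $V_{t+1}\le V_t-c\eta_t\sqrt{V_t}+C\eta_t^2$ for constants $c,C>0$, where $V_t=V(x_t)$. Fix $v>0$ and let $t$ be large. If $V_t\ge v$, then $V$ drops by at least $c\eta_t\sqrt v/2$. If $V_t<v$, then $V_{t+1}\le2v$. Since $\sum\eta_t=\infty$, it follows that $\limsup V_t\le2v$. ∎

### 3.4 Divergence beyond the Threshold

By Lemma 3.5, winning every coordinate at once requires $M\delta^2\ge k$. This is twice the threshold of majority vote. To reach that threshold, the attack must push each coordinate outward for half of the time and let it be pulled back for the other half. We first describe the motion we want, and then find convex losses that permit it.

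Throughout this subsection, $j\in\{0,k-1\}$ and
$$\varepsilon=\delta^2-\frac{k+j}{2M}>0 .$$
For $j=0$ this says that (2) fails for majority vote. For $j=k-1$ it says that (2) fails for averaging.

**Definition 3.8** (Itinerary). A *$j$-itinerary* consists of smooth $1$-periodic curves $X,G_1,\dots,G_M$ in $\mathbb R^d$, with $|X_i'|\le1$, and constants $\zeta>0$ and $0<h\le\frac1{10}$. Each pair $(i,u)$ of a coordinate and a phase is assigned one of two types.

- *Free:* at least $k$ workers have $G_{m,i}(u)\ge\zeta$, and at least $k$ have $G_{m,i}(u)\le-\zeta$.
- *Forced, with sign $s$:* $X_i'=-s$ on $[u,u+h]$, at least $k$ workers have $sG_{m,i}(u)\ge\zeta$, and at least $j$ have $sG_{m,i}(u)\le-\zeta$.

A free pair is *calm* if $|X_i'|\le\frac12$ on $[u,u+h]$. Every coordinate must have an interval of calm phases of length $5h$.

Losses $f_m$ *realize* the itinerary if $\nabla f_m(rX(u))=rG_m(u)$ for all $u$ and all $r\ge0$.

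**Lemma 3.9** (The Attack). *Let admissible losses realize a $j$-itinerary. Then majority vote breaks down. If $j=k-1$, so does every tally rule with $\phi(1)>0$, and a rule with $\phi(1)=0$ can be held at a nonzero point forever.*

*Proof.* The curve $X$ avoids $0$, because at every phase some $G_m(u)$ is nonzero. Set
$$\rho=\min\Big\{\frac\zeta{4\sqrt d},\ \frac12\min_u\|X(u)\|_\infty\Big\}.$$
If $\|x/r-X(u)\|_\infty\le\rho$, then $\|\nabla f_m(x)/r-G_m(u)\|\le\zeta/2$, since $L\le2$. The honest votes at $x$ then have the signs listed in Definition 3.8.

At such a point the adversaries can give a majority to either sign $s$ on a free coordinate, and to the forced sign $s$ on a forced one. If $j=k-1$, they can even make the tally exactly $s$. Indeed, $k$ honest votes are $s$, another $k-1$ are $-s$, and the adversaries cancel the remaining $B$ honest votes one by one. The rule $\phi$ then acts as majority vote with steps $\phi(1)\eta_t$. So it suffices to treat majority vote.

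Let $\gamma=\min\{h,\rho/4\}$ and $\nu=\gamma/(2\max_u\|X(u)\|_\infty+2\rho)$. Choose $r_0\ge1$ so that $\bar h=\bar\eta/r_0\le\min\{h,\rho/10\}$. Starting from $u_0=0$, define a growing scale, a phase and a tracking error:
$$r_{t+1}=r_t+\nu\eta_t,\qquad h_t=\frac{\eta_t}{r_{t+1}},\qquad u_{t+1}=u_t+h_t,\qquad z_t=\frac{x_t}{r_t}-X(u_t).$$
Start anywhere with $\|z_0\|_\infty<\rho/4$. The adversaries choose $s_{t,i}=\operatorname{sign}(z_{t,i})$ if $(i,u_t)$ is free, and the forced sign otherwise. We prove by induction that $\|z_t\|_\infty\le\rho$.

Let $v_t$ be the mean of $X'$ on $[u_t,u_{t+1}]$. Then
$$z_{t+1}=z_t-h_t(s_t+v_t)-\nu h_tx_t/r_t .$$
On a forced pair, $s_{t,i}+v_{t,i}=0$. On a free pair, $\operatorname{sign}(z_{t,i})(s_{t,i}+v_{t,i})$ lies in $[0,2]$, and is at least $\frac12$ if the pair is calm. Consequently, with $e_t=\gamma/2$,
$$|z_{t+1,i}|\le\max\Big\{|z_{t,i}|-\tfrac12h_t\mathbf 1[(i,u_t)\text{ calm}],\ 2\bar h\Big\}+h_te_t.\tag{4}$$
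The only property of $e_t$ that we use is
$$\sum_{t_1\le t<t_2}h_te_t\le\gamma\,(1+u_{t_2}-u_{t_1})\qquad\text{for all }t_1<t_2.\tag{5}$$

Unroll (4) from $t_2$ back to the last round $t_1<t_2$ in which the maximum equals $2\bar h$. If there is no such round, take $t_1=0$. Since $\frac52\bar h\le\rho/4$,
$$|z_{t_2,i}|\le\frac\rho4+\sum_{t_1\le t<t_2}h_t\Big(e_t-\tfrac12\mathbf 1[(i,u_t)\text{ calm}]\Big).$$
Put $\Delta=u_{t_2}-u_{t_1}$. The interval $[u_{t_1},u_{t_2}]$ contains at least $\Delta-2$ disjoint calm intervals of length $5h$. The phase steps starting in each of them have total length at least $4h$. The sum above is therefore at most $\gamma(1+\Delta)-\gamma(\Delta-2)=3\gamma$. This gives $|z_{t_2,i}|\le\rho$ and closes the induction.

Finally, $\|x_t\|_\infty\ge\rho r_t=\rho\,(r_0+\nu\sum_{t'<t}\eta_{t'})$. ∎

It remains to realize an itinerary. Write $E_m=G_m-X$ and define the kernel
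$$K_m(u,v)=\big\langle\delta X(u)-E_m(u),\ \delta X(v)+E_m(v)\big\rangle .$$
It is a sum over coordinates. The following criterion is a conic version of the smooth convex interpolation theorem of Taylor, Hendrickx and Glineur [THG17].

**Lemma 3.10** (Interpolation). *Admissible losses realize the itinerary if, for all $m,u,v$,*
$$K_m(u,u)>0\quad\text{and}\quad K_m(u,v)\le\sqrt{K_m(u,u)K_m(v,v)}.\tag{6}$$

*Proof.* Fix $m$, and let $Y=\delta X-E_m$ and $Z=\delta X+E_m$. The function
$$\psi(y)=\sup_{r'\ge0,\ v}\Big\{r'\langle y,Z(v)\rangle-\tfrac12r'^2K_m(v,v)\Big\}$$
is finite and convex. At $y=rY(u)$, condition (6) bounds the expression in braces by $\frac12r^2K_m(u,u)$, with equality at $(r',v)=(r,u)$. Hence $rZ(u)\in\partial\psi(rY(u))$.

The Moreau envelope $\Psi(x)=\min_y\{\psi(y)+\frac12\|x-y\|^2\}$ is convex with $1$-Lipschitz gradient. It satisfies $\nabla\Psi(y+z)=z$ whenever $z\in\partial\psi(y)$. Define
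$$f_m(x)=\frac{1-\delta}2\|x\|^2+\frac1{2\delta}\Psi(2\delta x).$$
This function is $(1-\delta)$-strongly convex with $(1+\delta)$-Lipschitz gradient. Since $Y+Z=2\delta X$, we get $\nabla f_m(rX)=(1-\delta)rX+rZ=rG_m$. The case $r=0$ shows that the minimizer is $0$. ∎

In the next two lemmas, *polynomial* means bounded by a polynomial in $1/\varepsilon$ when $M$ and $\omega$ are fixed.

**Lemma 3.11** (Pulse Trains). *For every $\omega>0$ there are a $j$-itinerary and a number $A>0$ such that, for all $m,u,v$,*
$$|K_m(u,u)/A-1|\le\omega,\qquad K_m(u,v)/A\le1+\omega .$$
*The dimension, $A$, and the $C^2$ norms of $K_m/A$ are polynomial.*

**Lemma 3.12** (Clock). *There is $\omega>0$, depending only on $M$, for which the itinerary of Lemma 3.11 extends, by polynomially many further coordinates, to a $j$-itinerary satisfying (6).*

**Proof Sketch and Remarks.** Full proofs are in Appendices A and B. Each coordinate runs through triangular pulses. While it moves outward, $k$ honest workers have a gradient that is barely wrong there, which is the cheapest way to be wrong in (1). At the peak these gradients must switch abruptly, and at a single time scale that would violate smoothness. We therefore superpose many scales, arranged so that the faster ones create enough slack to pay for the switches of the slower ones. Only the fastest scales remain unpaid, and their weight is small. A block of rapidly oscillating coordinates, the clock, absorbs this last error.

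*Proof of Theorem 3.4.* Theorem 3.7 gives tolerance under (2), and also the lower bound in (c). If (2) fails, Lemmas 3.10–3.12 give a realized itinerary in polynomial dimension, with $j=0$ for (a) and $j=k-1$ for (b). Lemma 3.9 then gives all the remaining claims. ∎

The failure survives noise. It also occurs with identically distributed workers.

**Corollary 3.13** (Stochastic Workers). *Majority vote breaks down, with the attack succeeding with probability at least $0.99$, in both of the following settings.*

*(i) $M\delta^2>k/2$, and the gradients are noisy as in Assumption 3.2.*

*(ii) $Q$ is large and $B/Q\to\alpha\in(0,\frac12)$, where $(1-\alpha)(4p-2)<1$. In every round, each honest worker independently draws one loss uniformly from a suitable finite admissible family, which depends only on $\alpha$ and $\kappa$.*

*Proof.* In the proof of Lemma 3.9, call round $t$ a *miss* if $\|z_t\|_\infty\le\rho$ but the adversaries cannot obtain their chosen outcome. Then (4) holds with $e_t=\gamma/2+2\cdot\mathbf 1[\text{miss}]$.

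Suppose that a miss always has conditional probability at most $\gamma/4$. Center the terms $2h_t\mathbf 1[\text{miss}]$ to obtain a martingale. Its variance is at most $\sum h_t^2\le\bar\eta\sum\eta_t/r_{t+1}^2\le\bar h/\nu$. By Doob's inequality it stays within $\gamma/2$ of zero with probability at least $1-4\bar h/(\nu\gamma^2)$. This exceeds $0.99$ for large $r_0$, and on that event (5) holds.

In (i), a miss requires some worker's noise to have norm at least $\zeta r_0/2$. By Chebyshev's inequality, this has probability at most $\gamma/4$ for large $r_0$.

In (ii), $k/M$ tends to $q^*=(\frac12-\alpha)/(1-\alpha)<\frac12$, and the hypothesis says $q^*<2\delta^2$. Choose integers with $q^*<k_0/M_0<\min\{\frac12,2\delta^2\}$. Take as the family the $M_0$ losses constructed for $(k_0,M_0)$ and $j=0$. Each honest vote then has the chosen sign with probability at least $k_0/M_0$. By Hoeffding's inequality and a union bound over the coordinates, the probability of a miss tends to $0$ as $Q\to\infty$. ∎

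## 4 Comparative Analysis

### 4.1 Earlier Guarantees and Counterexamples

In [AM22, MMSE25], an honest sign is correct with probability $p$ in every coordinate. Here $p$ bounds a weighted average over coordinates, so Theorem 3.4 does not contradict those results. It shows that their threshold $1-\frac1{2p}$ remains the limit for tally rules, and that majority vote no longer reaches it. For $p>\frac34$ and large $Q$, majority vote stops at $1-\frac1{2(2p-1)}$.

For majority vote, inequality (3) is Lemma 5.1 of [PDE26]. The optimality theorem of that paper concerns a single aggregation by a deterministic binary rule. Theorem 3.4 concerns whole trajectories, where the honest votes must come from fixed convex functions. The remark after Theorem 3.6 shows that, along trajectories, a randomized binary rule can converge where majority vote diverges.

The value $p=\frac34$, which corresponds to $\kappa=3$, comes from the same counting as Wagner's rule of three-fourths for Anscombe's voting paradox [Wag83]. What we add is that this count governs the optimization dynamics exactly.

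Non-convergence of sign methods without adversaries is well known [KRSJ19, CCSWH20, JLZ26], and stochastic signs were proposed as a remedy [JHHDW20]. Those examples rely on gradients that disagree at the optimum, or on losses that are not smooth and strongly convex. Allouah et al. [AGGPR23] bound the breakdown point of all algorithms under a gradient dissimilarity condition. Their bound does not isolate the effect of signs.

### 4.2 The Loss Specific to signSGD

Majority vote returns the sign of the coordinate-wise median of the gradients. The natural uncompressed benchmark is thus $x_{t+1}=x_t-\eta_t\,\mathrm{med}_t$, with adversaries sending arbitrary real vectors.

**Proposition 4.1** (Median Benchmark). *The median method is tolerant if and only if $M\delta^2<k$.*

*Proof.* In each coordinate, at least $k$ honest workers satisfy $|\partial_if_m-x_i|\ge|\mathrm{med}_i-x_i|$. By (1), $\|\mathrm{med}-x\|\le\beta\|x\|$, where $\beta=\sqrt{M\delta^2/k}$. If $\beta<1$, a step $\eta_t\le1$ multiplies $\|x\|$ by at most $1-\eta_t(1-\beta)$.

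If $\beta\ge1$, let $d=M$ and $x=\mathbf 1$. Let $S_1,\dots,S_M$ be the cyclic intervals of length $k$. A scaled reflection $R_m$ of norm $\sqrt{k/M}\le\delta$ maps $\mathbf 1$ to $-\mathbf 1_{S_m}$. The quadratics with Hessians $I+R_m$ are admissible, and in each coordinate $k$ of their gradients vanish. If the adversaries send $0$, the median is $0$ forever. ∎

Compare this with (2). Taking the sign of the median **halves** the tolerable error $1-p$, from $k/M$ to $k/(2M)$. Averaging the signs tolerates $(k-\frac12)/M$, so the one-bit messages of the workers cost only half a vote. In the present model, this answers the closing question of [MMSE25].

## 5 Numerical Illustration

Table 2 evaluates the thresholds for $Q=27$, the size used in [MMSE25]. The entries follow from the theorems. No experiments were run.

**Table 2: Largest tolerated number $B\ge1$ of adversaries among 27 workers.**

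| $\kappa$ | 1.5 | 2 | 2.5 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Majority vote | 12 | 10 | 6 | 1 | none | none |
| Averaged signs | 12 | 11 | 10 | 9 | 5 | 2 |
| Uncompressed median | 13 | 12 | 11 | 9 | 6 | 3 |

## 6 Conclusion

Agreement on the optimum, strong convexity and exact gradients do not make majority vote Byzantine fault tolerant. Under these assumptions it converges in all dimensions exactly when $(1-\alpha)(4p-2)\ge1-1/Q$. The best threshold for any tally rule is $\alpha\le1-\frac1{2p}$, and averaging attains it.

**Limitations.** The constructed losses are not quadratic, and the threshold for quadratics may be higher. The exponent in Theorem 3.4(c) is large and not optimized. The construction uses at least one adversary, so for $B=0$ we have only the convergence results. Momentum, weight decay, and servers that use history or compare coordinates are not covered.

## Appendix A. Proof of Lemma 3.11: Pulse Trains

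**Step 1: one pulse.** Let $0<w\le0.01$. Let $\xi$ be the tent $(0.4-|y-0.45|)_+$, smoothed by a standard mollifier supported in $[-w,w]$. Then $\xi$ is supported in $[0.04,0.86]$, with $0\le\xi\le0.4$ and $|\xi'|\le1$. Moreover $\xi'=-1$ on $[0.45+w,0.85-w]$.

Put $I=(0.45+2w,0.85-2w)$. Let $\chi$ be a smooth cutoff that equals $1$ outside $I$ and $0$ on $[0.45+3w,0.85-3w]$. Take it monotone on the two gaps, with $r$-th derivative $O(w^{-r})$. Define
$$\beta_i=\xi\quad(i\le j),\qquad\beta_i=\chi\xi\quad(j<i\le k),\qquad\beta_i=0\quad(k<i\le M),$$
$$P(\vartheta)=\frac1M\sum_{i=1}^M\int_{\mathbb R}(\delta\xi+\beta_i)(y)\,(\delta\xi-\beta_i)(y+\vartheta)\,dy .$$

The first factor is at most $0.8$, and the second has total variation at most $2.4$. So $P$ is $2$-Lipschitz. It vanishes for $|\vartheta|\ge1$. The symmetry of the tent gives $\int(\chi\xi)^2=\frac12\int\xi^2+O(w)$, and hence
$$P(0)=\delta^2\int\xi^2-\frac1M\sum_i\int\beta_i^2=\varepsilon\int\xi^2+O(w).$$
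Take $w$ to be a small absolute multiple of $\varepsilon$, so that $P(0)\ge\varepsilon/50$.

**Step 2: one coordinate.** A *train* of level $l\ge1$ is specified by three choices:

- an offset $o\in[0,1)$;
- a sign sequence $(\varsigma_z)$, indexed modulo $2^l$, which is a row of the Sylvester–Hadamard matrix of order $2^l$ or the negative of a row;
- a cyclic shift of the list of honest workers, whose first $k$ members form *team $+$* and whose next $k$ form *team $-$*.

Write $2^lu+o=z+y$ with $z\in\mathbb Z$ and $y\in[0,1)$. On this coordinate, set
$$X(u)=2^{-l}\varsigma_z\,\xi(y),\qquad E_m(u)=\begin{cases}-2^{-l}\varsigma_z\,\beta_i(y)&\text{if $m$ is member $i$ of team }\varsigma_z,\\0&\text{otherwise.}\end{cases}$$
These functions are smooth and $1$-periodic, and $|X'|\le1$.

We average the train's contribution to $4^lK_m(u,u+\tau)$ over independent uniform choices, for $|\tau|\le\frac12$. Put $\vartheta=2^l\tau$. The position $y$ is uniform, and the signs $\varsigma_z$ are unbiased and pairwise independent.

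The case $y+\vartheta\in[0,1)$, where both phases lie in the same pulse, contributes $P(\vartheta)$. Otherwise the two pulses have distinct indices modulo $2^l$, so their signs are independent. Averaged over one sign, $X$ is $0$, while $2^lE_m$ is $\mp\beta_i/2$ for member $i$ of team $\pm$. The total average is therefore $P(\vartheta)-R(\vartheta)$, where
$$R(\vartheta)=\frac1{2M}\sum_{i\le k}\int_0^1\mathbf 1\big[y+\vartheta\notin[0,1)\big]\,\beta_i(y)\,\beta_i\big((y+\vartheta)\bmod1\big)\,dy\ \ge0 .$$

We have $\beta_1\ge0.01$ on $[0.07,0.45]$, an interval longer than $\frac13$. So there is $c_1>0$, depending only on $M$, such that
$$R(\vartheta)\ge c_1\quad\text{whenever }|\vartheta|\ge1\text{ and }\operatorname{dist}(\vartheta,\mathbb Z)\le\tfrac13.\tag{7}$$

**Step 3: many scales.** Choose an integer $a\ge4$, depending only on $M$, such that $q=1-1/a$ satisfies $c_1q/(1-q^2)\ge8$. Define
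$$\bar K(\tau)=\sum_{l=1}^Jq^l\,(P-R)(2^l\tau),\qquad W=\sum_{l=1}^Jq^l .$$
Then $\bar K(0)=WP(0)$. We claim that
$$\bar K(\tau)-\bar K(0)=\sum_{l=1}^Jq^l\big[(P-R)(2^l\tau)-P(0)\big]\le8q^J.\tag{8}$$

Let $l_0$ be the first level with $2^l|\tau|\ge1$, or $J+1$ if there is none up to $J$. For $l<l_0$ we have $2^l|\tau|\le2^{l-l_0+1}$. By the Lipschitz bound and $q\ge\frac34$, these levels contribute at most
$$4q^{l_0}\sum_{i\ge1}(2q)^{-i}\le8q^{l_0}.$$

Every level $l\ge l_0$ contributes a nonpositive term. Group these levels into $b=\lfloor(J+1-l_0)/2\rfloor$ consecutive pairs. For any real $\vartheta$, either $\vartheta$ or $2\vartheta$ is within $\frac13$ of an integer. By (7), the pairs contribute at most
$$-c_1\sum_{i=0}^{b-1}q^{l_0+2i+1}\le-8\,(q^{l_0}-q^{l_0+2b}).$$
Since $l_0+2b\ge J$, this proves (8). Choose $J=O(\log(2/\varepsilon))$ such that $8q^J\le\frac\omega3WP(0)$.

**Step 4: finitely many coordinates.** Restrict the offsets to multiples of $1/n_0$. For each level $l\le J$, include every train as a coordinate, repeated $(2q)^la^J$ times. This multiplicity is an integer.

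There are $2^{l+1}n_0M$ trains of level $l$. The quantity averaged in Step 2 is $O(1/w)$-Lipschitz in the offset. Hence, uniformly in $m$, $u$ and $|\tau|\le\frac12$,
$$\frac{K_m(u,u+\tau)}{2n_0Ma^J}=\bar K(\tau)+O\Big(\frac W{wn_0}\Big).$$
A choice $n_0=O(\varepsilon^{-2})$ makes the error at most $\frac\omega3WP(0)$. With $A=2n_0Ma^JWP(0)$, both kernel bounds hold with $2\omega/3$ in place of $\omega$.

**Step 5: strict votes.** In every coordinate, subtract $\zeta$ from $E_m$ for team $+$, and add $\zeta$ for team $-$. For small $\zeta>0$, this changes $K_m/A$ by at most $\omega/3$ in $C^2$ norm.

Consider a pulse with $\varsigma_z=1$; the other case is symmetric. Team $-$ has $G_m=X+\zeta\ge\zeta$. Member $i$ of team $+$ has $G_m=2^{-l}(\xi-\beta_i)(y)-\zeta$. This equals $-\zeta$ if $i\le j$ or $y\notin I$.

Take $h=2^{-J}w$. Phases with $y\notin I$ are free, and phases with $y\in I$ are forced with sign $1$. Phases with $y\in[0.9,0.95]$ are calm, and they form an interval of length at least $5h$. We therefore have a $j$-itinerary.

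Finally, $1/w$, $1/P(0)$, $n_0$, $2^J$ and $a^J$ are polynomial. So are the dimension, $A$, and the first two derivatives of $K_m/A$. ∎

## Appendix B. Proof of Lemma 3.12: Clock

For a kernel $K$, write
$$\mathcal DK(u,v)=K(u,v)-\tfrac12K(u,u)-\tfrac12K(v,v).$$
If $a,b\ge\frac12$, then $\sqrt{ab}\ge\frac{a+b}2-\frac{(a-b)^2}4$. So (6) follows if each extended kernel, divided by $A$, satisfies
$$K(u,u)\ge\tfrac12,\qquad\mathcal DK(u,v)+\tfrac14\big(K(u,u)-K(v,v)\big)^2\le0.\tag{9}$$

Let $K^0_m=K_m/A$ be the given normalized kernel, and write $v=u+\tau$ with $|\tau|\le\frac12$. Below, $N\ge2$ is a large integer. The constants in $O(\cdot)$ do not depend on $N$, $u$ or $\tau$, and are polynomial in $M$ and the $C^2$ norms of the $K_m^0$. Recall that $\delta^2>1/(2M)$.

With $\Pi_m(u)=\partial_v\mathcal DK_m^0(u,v)|_{v=u}$, we have
$$\mathcal DK^0_m\le2\omega,\qquad\mathcal DK^0_m=\Pi_m(u)\tau+O(\tau^2).\tag{10}$$

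**The new coordinates.** Define
$$C(u)=\frac1{5\sqrt N}\big(\cos2\pi\ell u,\ \sin2\pi\ell u\big)_{\ell=1}^N,\qquad\Phi(\tau)=\langle C(u),C(u+\tau)\rangle=\frac1{25N}\sum_{\ell=1}^N\cos2\pi\ell\tau .$$
There is an absolute constant $c_0>0$ with
$$\Phi(0)-\Phi(\tau)\ge c_0\min\{1,N^2\tau^2\}.\tag{11}$$
For $|\tau|\le1/N$, this follows from $1-\cos2\pi\ell\tau\ge8\ell^2\tau^2$ for $\ell\le N/2$. For larger $|\tau|$, the cosine sum is at most $1/|\sin\pi\tau|\le N/2$.

Let $S=-\Phi''(0)$, which is of order $N^2$. Set
$$\lambda_m=\frac{\Pi_m}{2\delta S},\qquad F_m=\lambda_mC' .$$
Then $\lambda_m$ and $\lambda_m'$ are $O(N^{-2})$, while $\|F_m\|=O(1/N)$ and $\|F_m'\|=O(1)$.

Let $N_1$ be the least even integer that is at least $7AN$. For each of the $2N$ entries $i$ of $C$, append $N_1$ coordinates with
$$X=\sqrt{A/N_1}\;C_i,\qquad E_m=\sqrt{A/N_1}\,\Big(F_{m,i}\pm\frac2{5\sqrt N}\Big).$$
On half of these copies, the sign is $+$ for $m\le k$ and $-$ for $m>k$. On the other half it is reversed.

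These coordinates have speed at most $2\pi/(5\sqrt7)<\frac12$. For large $N$ we also have $|C_i+F_{m,i}|\le1.5/(5\sqrt N)$, so the constant term fixes the sign of $G_m$ with a positive margin. Since $M-k\ge k$, every phase of every new coordinate is calm once $\zeta$ is small enough. The extension is thus a $j$-itinerary.

**The new kernel.** Drop the index $m$. The cross terms involving the constants cancel between the two halves of the copies. The extended normalized kernel is $K=K^0+K^1$, where
$$K^1(u,v)=\delta^2\Phi(\tau)+\delta\big(\lambda(u)+\lambda(v)\big)\Phi'(\tau)-\langle F(u),F(v)\rangle-\tfrac8{25}.$$
Consequently,
$$\mathcal DK^1=-\delta^2\big(\Phi(0)-\Phi(\tau)\big)+\delta\big(\lambda(u)+\lambda(v)\big)\Phi'(\tau)+\tfrac12\|F(u)-F(v)\|^2.\tag{12}$$

Take $\omega=\min\{0.1,\ c_0/(8M)\}$. Then $K(u,u)\ge1-\omega-\frac8{25}-O(N^{-2})\ge\frac12$ for large $N$. It remains to check the second inequality in (9).

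*Case 1: $|\tau|\ge1/N$.* Since $\Phi'=O(N)$, the last two terms of (12) are $O(1/N)$. Also $|K(u,u)-K(v,v)|\le2\omega+O(N^{-2})$. By (10) and (11), the expression in (9) is at most
$$2\omega+\omega^2-c_0\delta^2+O(1/N)\le-\frac{c_0}{8M}+O(1/N).$$

*Case 2: $|\tau|\le1/N$.* Here $\Phi'(\tau)=-S\tau+O(N^4|\tau|^3)$. The middle term of (12) therefore equals $-\Pi(u)\tau+O(N\tau^2)$, which cancels the linear term in (10). The last term of (12) and $(K(u,u)-K(v,v))^2$ are both $O(\tau^2)$. The expression in (9) is thus at most
$$\big(-c_0\delta^2N^2+O(N)\big)\,\tau^2 .$$

Both bounds are nonpositive for a polynomial choice of $N$. The number of new coordinates, $2NN_1$, is then polynomial as well. ∎
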